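# Message Passing on a Random Graph Keeps All or None of the Node Feature Information

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Graph Convolutional Network (GCN) aggregates informative node features over a random graph, the leading eigenvector of its output is unrelated to the labels. This paper asks whether the information has been destroyed or only scrambled. For undirected graphs on $n$ nodes with mean degree $(\log n)^5\le d=o(n)$, the answer changes abruptly at an explicit feature dimension $p^*$. Below $p^*$, the aggregated features carry asymptotically no label information per node. Above it, they determine almost every edge, although neither the graph nor the features are observed. The threshold is found for every positive level of observation noise. In the noiseless dense model with small edge probability it is $p^*\sim d\log(n/d)$, and above it the features themselves are recovered. On directed graphs the labels are lost in every dimension.

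## 1 INTRODUCTION

A layer of a GCN (Kipf and Welling, 2017) multiplies the node features $X\in\mathbb R^{n\times p}$ by a normalised adjacency operator $\tilde A$, and then applies weights and an activation function. The update step sees the data only through $\tilde AX$. The information in this product therefore limits what any update step can achieve.

Seddik et al. (2022) studied the *random* GCN $\sigma(\tilde AXW)$ with Gaussian weights $W$. They proved that, for a graph independent of the labels, the leading eigenvector of $\tilde AXX^\top\tilde A^\top$ is asymptotically orthogonal to the labels, however strong the features are. They interpret this as a loss of feature information and repair it with a node feature kernel. Their result concerns one eigenvector, which leaves a question open: *is the information absent from $\tilde AX$, or could a better readout find it without being given the graph?*

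We show that both happen, and locate the boundary. A random graph of mean degree $d$ has entropy about $\frac12nd\log(n/d)$. Each feature coordinate that is pure noise reveals at most about $n/2$ nats of it. The graph therefore cannot be learned with fewer than $d\log(n/d)$ coordinates. This count turns out to be exact, and it also decides whether the labels survive.

Our findings are as follows. **(i)** On undirected graphs the message passing step has an all-or-nothing transition, whose location we determine including the constant. **(ii)** In the model of Seddik et al. with small edge probability, the best accuracy available from $\tilde AX$ jumps from chance to the Bayes accuracy of the raw features. **(iii)** On directed graphs there is no such jump, although the spectral analysis treats the two cases alike.

Section 2 discusses earlier work. Section 3 states the results and sketches their proofs. Complete proofs are in the Supplementary Material.

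## 2 RELATED WORK

The effect of *graph convolution on random data* has mostly been studied for particular readouts, such as linear classifiers (Baranwal et al., 2021) and leading eigenvectors (Seddik et al., 2022). Our negative results cover all readouts. Our positive result shows that the failure of a spectral readout need not be a loss of information.

The closest work on the positive side concerns *edge reconstruction*. Wu et al. (2024) show that thresholding similarities between linear graph network representations detects edges when degrees are $O(\log n)$ and, for one layer, $p\gg\log^9n$. They also show that this attack fails on dense graphs. Segarra et al. (2017) and Han et al. (2026) give conditions under which the covariance of graph signals identifies the graph, and Azogagh et al. (2024) reconstruct graphs from exact common neighbour counts. None of these works gives a sharp threshold in the number of signals.

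*All-or-nothing transitions* are known for sparse regression (Reeves et al., 2019) and for sparse rank-one matrices and tensors (Barbier et al., 2020; Niles-Weed and Zadik, 2020). There the design is observed or the signal has rank one. Here both factors are hidden, and one is a symmetric $n\times n$ matrix. Related factorisation problems with independent entries have been analysed by the replica method (Kabashima et al., 2016).

Our proof adapts several known ideas. Adding side information until the posterior stabilises comes from the pinning lemma (Montanari, 2008). Predicting a sparse set from a small sample of it comes from the container method (Balogh et al., 2015; Saxton and Thomason, 2015). An entropy inequality of Ledoux et al. (2015) takes the place of the usual second moment calculation.

## 3 ANALYSIS OF THE MESSAGE PASSING STEP

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\operatorname{Ent}$ for entropy and $I(\cdot\,;\cdot)$ for mutual information. Logarithms are natural. Estimators may use the model parameters.

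**Assumption 1** (Node features). The labels $y$ are uniform on $\{-1,1\}^n$, and $X=y\mu^\top+Z$. The matrix $Z\in\mathbb R^{n\times p}$ has independent standard Gaussian entries, and $\gamma=\|\mu\|$ is fixed.

Up to a factor $\sqrt p$, these are the features of Seddik et al. The best expected accuracy attainable from $X$ is $\mathrm{acc}^*=\mathbb P(\mathcal N(0,1)\le\gamma)$.

**Assumption 2** (Graph structure). The adjacency matrix $A$ is symmetric and independent of $(y,Z)$. Its diagonal entries are $1$, and its entries above the diagonal are independent Bernoulli variables with parameter $\rho=q^2$.

This is the undirected case of their uninformative model, $\eta=0$. Put $d=n\rho$ and

$$H=\frac{A-\rho\mathbf 1\mathbf 1^\top}{\sqrt d},\qquad Y=HX+\delta Z',$$

where $\delta\ge0$ is fixed and $Z'$ is an independent copy of $Z$. Only $Y$ is observed. Since $H=\tilde A/q$, the case $\delta=0$ is their message passing step.

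**Assumption 3** (Growth rate). As $n\to\infty$, $\rho\to0$ and $d\ge(\log n)^5$.

Let $\mathrm{sc}$ be the semicircle law on $[-2,2]$, and define

$$\iota(\delta)=\log(1+\delta^2)-\int\log(\lambda^2+\delta^2)\,\mathrm{sc}(d\lambda),\qquad p^*=\frac{d\log(n/d)}{\iota(\delta)}.$$

The function $\iota$ is continuous and positive, and $\iota(0)=1$.

**Assumption 4** (Determinant). In probability, $\frac1n\log\det(H^2+\delta^2I_n)\to\int\log(\lambda^2+\delta^2)\,\mathrm{sc}(d\lambda)$.

**Remark 1.** For $\delta>0$, Assumption 4 follows from Assumption 3. For $\delta=0$ it excludes extremely small eigenvalues. We verify it in the dense regime when proving Corollary 2.

### 3.1 The Threshold for Undirected Graphs

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) If $\limsup p/p^*<1$ and Assumption 4 holds, then*

$$I(y;Y)=o(n),\qquad \mathbb E\|\mathbb E[H\mid Y]\|_F^2=o(n).$$

*(b) If $\liminf p/p^*>1$, then $\mathbb E\|H-\mathbb E[H\mid Y]\|_F^2=o(n)$. If moreover $\delta=0$, then*

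$$\mathbb E\|X-\mathbb E[X\mid Y]\|_F^2=o(np),$$

*and some classifier based on $Y$ has expected accuracy $\mathrm{acc}^*-o(1)$.*

For scale, $\mathbb E\|H\|_F^2\sim n$ and $\mathbb E\|X\|_F^2\sim np$.

*Sketch of proof.* Allow the observer side information that is negligible compared with $\operatorname{Ent}(A)$. Let $\theta$ be the largest fraction of edges that can then be predicted. Once these edges are known, the posterior mean of $H^2$ hardly moves as the columns of $Y$ arrive. This forces each new column to be conditionally close to Gaussian, so its information about $A$ is a difference of log-determinants. We bound this difference for an arbitrary set of known edges and obtain

$$\max\Big(0,\,1-\frac p{p^*}\Big)-o(1)\le\frac{\operatorname{Ent}(A\mid Y)}{\operatorname{Ent}(A)}\le(1-\theta)\Big(1-\frac p{p^*}\Big)+o(1).$$

Below $p^*$ this gives $\theta=0$, which integration by parts transfers to the labels. Above $p^*$ it leaves a short list of graphs. The list determines $H^2$ approximately, and symmetry then determines $H$. ∎

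Training labels do not help in part (a). For a fixed training set $T$, independence of the labels gives $\sum_{i\notin T}I(y_i;Y,y_T)\le I(y;Y)$. By Pinsker's inequality, the expected test accuracy is at most $\frac12+\sqrt{I(y;Y)/(2(n-|T|))}$.

### 3.2 Consequences for the Random GCN

Seddik et al. keep $q$ fixed and let $p/n\to c$. Theorem 1 locates the transition in that regime when $q$ is small.

**Corollary 2** (Case $\delta=0$). *Let Assumptions 1 and 2 hold, with $q$ fixed and $p/n\to c$. Put $c^*=q^2\log(1/q^2)$. For every $\varepsilon\in(0,1)$ there is $q_0=q_0(\varepsilon,\gamma)>0$ such that the following hold for $q<q_0$ and all large $n$.*

*(a) If $c\le(1-\varepsilon)c^*$, then $I(y;\tilde AX)\le\varepsilon n$.*

*(b) If $c\ge(1+\varepsilon)c^*$, then $\mathbb E\|X-\mathbb E[X\mid\tilde AX]\|_F^2\le\varepsilon np$, and accuracy $\mathrm{acc}^*-\varepsilon$ is attainable from $\tilde AX$.*

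*Sketch of proof.* A least singular value bound gives Assumption 4 whenever $q\to0$ slowly enough. ∎

Part (a) applies to $\sigma(\tilde AXW)$ for every activation and width. Part (b) applies when $\sigma$ is injective and $W$ is known and has rank $p$, because the output then determines $\tilde AX$.

### 3.3 Message Passing on Directed Graphs

**Theorem 3.** *In Assumption 2, drop the symmetry and let all off-diagonal entries be independent. Then, for all $n,p,\rho,\mu$ and $\delta$,*

$$I(y;Y)\le\log(n+1)+2/\rho.$$

*Sketch of proof.* Permuting the columns of $A$ together with the rows of $X$ leaves $Y$ unchanged. Only the self-loops carry information about the permutation, and they carry very little. ∎

The bound is $o(n)$ whenever $d\to\infty$. Symmetry is therefore essential in Theorem 1(b): it tells the observer which node a recovered feature vector belongs to.

## 4 CONCLUSION

We have shown that *message passing over an uninformative undirected graph destroys label information below an explicit feature dimension and only scrambles it above*. The coordinates that make recovery possible are those that carry no signal.

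The results are information-theoretic, and our estimator takes exponential time. At fixed $q$, Corollary 2 leaves a window whose relative width vanishes only as $q\to0$. For sparse graphs observed without any noise, Theorem 1(a) remains conditional on Assumption 4.

---

# Supplementary Material

## A BACKGROUND

We use the following known results. Differential entropy is denoted by $h$, and $C,c$ are positive constants independent of $n$.

**Transport** (Talagrand, 1996). If $G$ is a Gaussian law with covariance at most $bI$, any law $\nu$ can be coupled to $G$ with mean squared distance at most $2b\,\mathrm{KL}(\nu\|G)$.

**Limited dependence** (Finner, 1992). Let $f_j\ge0$ be functions of independent variables, each variable entering at most $k$ of them. Then $\mathbb E\prod_jf_j\le\prod_j(\mathbb Ef_j^k)^{1/k}$. In particular, Chernoff bounds hold with the exponent divided by $k$.

**Random submatrices** (Rudelson and Vershynin, 2007, cut norm decay). Let $Q$ be an $n\times n$ matrix with zero diagonal and $\|Q\|\le1$. If $J$ contains each index independently with probability $\rho$, then

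$$\mathbb E\max_{S\subset J}|\mathbf 1_S^\top Q\mathbf 1_S|\le C\rho^{3/2}n.\tag{1}$$

**Gaussian filtering** (Liptser and Shiryaev, 2001). Let $v$ be a bounded random vector and let $u$ have all moments. Put $V_t=u+z/\sqrt t$ with $z$ independent standard Gaussian, and $\hat v=\mathbb E[v\mid V_t]$. Then

$$\nabla\hat v=t\operatorname{Cov}(v,u\mid V_t),\qquad \frac{d}{dt}\mathbb E\|\hat v\|^2=\mathbb E\|\operatorname{Cov}(v,u\mid V_t)\|_F^2.\tag{2}$$

**Spectra.** Under Assumption 3, the spectral distribution of $H$ tends to $\mathrm{sc}$, and $\|H\|\le3$ with probability $1-o(1)$ (Vu, 2007). For $\epsilon>0$ and a set $T$ with coordinate projection $I_T$, put

$$P(T)=I_n-\epsilon^2(HI_TH+\epsilon^2I_n)^{-1}.$$

If $T$ is independent of $A$ and $|T|/n\to t$, then

$$\max_j\mathbb E|P(T)_{jj}-\phi(t)|\to0,\qquad\phi(t)=1-\epsilon^2g_t,\qquad\frac1{g_t}=\epsilon^2+\frac t{1+g_t},\quad g_t>0.\tag{3}$$

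This is the Marchenko–Pastur law for the spectral measure at $j$. In its moment proof, valid as $d\to\infty$, only doubled trees rooted at $j$ with their odd levels in $T$ contribute. It is thus irrelevant whether $j\in T$. Moreover,

$$\int_0^1\log(1+\epsilon^2-\phi(t))\,dt=\int\log(\lambda^2+\epsilon^2)\,\mathrm{sc}(d\lambda).\tag{4}$$

Indeed, substitute $t=(1+g)(1/g-\epsilon^2)$ and integrate by parts. The left side becomes $\log\epsilon^2+2\log(1+g_1)-g_1/(1+g_1)$, which is the formula of Verdú and Shamai (1999) for the right side.

**Lemma 4** (Gaussian mixtures). *Let $\Sigma$ take finitely many values, all with spectrum in $[a,b]\subset(0,\infty)$. Given $\Sigma$, let $V\sim\mathcal N(0,\Sigma)$. Then*

$$h(V)\ge\tfrac12\log\det(2\pi e\,\mathbb E\Sigma)-C_{a,b}\sqrt n\,\big(\mathbb E\|\mathbb E[\Sigma\mid V]-\mathbb E\Sigma\|_F^2\big)^{1/2}.$$

*Proof.* By a linear change of variables, assume $\mathbb E\Sigma=I_n$. Gaussian integration by parts shows that $\tau=\mathbb E[\Sigma\mid V]$ is a Stein kernel, meaning that $\mathbb E\langle V,\nabla f(V)\rangle=\mathbb E\langle\tau,\nabla^2f(V)\rangle$. Let $S^2=\mathbb E\|\tau-I_n\|_F^2$, and let $\mathcal J$ be the Fisher information of $V$ relative to $\mathcal N(0,I_n)$. The HSI inequality of Ledoux et al. (2015) states that

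$$\mathrm{KL}(V\,\|\,\mathcal N(0,I_n))\le\tfrac12S^2\log(1+\mathcal J/S^2).$$

The right side is at most $\frac12S\sqrt{\mathcal J}$. Convexity of Fisher information gives $\mathcal J\le\mathbb E\operatorname{Tr}\Sigma^{-1}\le Cn$. The left side equals $\frac n2\log(2\pi e)-h(V)$. ∎

## B PROOF OF THEOREM 1

### B.1 Reductions

Put $\Lambda=\log(1/\rho)\to\infty$ and $N=nd\Lambda/2$. For random matrices, $K\approx K'$ means $\mathbb E\|K-K'\|_F^2=o(n)$. We write $K_{\rm off}$ for $K$ with its diagonal set to zero, $\partial i$ for the neighbours of $i$ other than $i$, and $\Sigma_\epsilon=H^2+\epsilon^2I_n$.

Rotate the feature space so that $\mu=\gamma e_1$. Then $Y=(Y_1,Y^0)$, where the $p-1$ columns of $Y^0$ are independent $\mathcal N(0,\Sigma_\delta)$ vectors given $A$.

In part (a) we may add columns to $Y^0$. When estimating the graph in part (b), we may discard columns and add a little noise. We may therefore suppose that Assumption 4 holds and that $p/(d\Lambda)\to\kappa\in(0,\infty)$, with $\kappa\iota(\delta)<1$ in (a) and $\kappa\iota(\delta)>1$ in (b).

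There is a permutation-invariant set $\mathcal G$ of graphs, of probability $1-o(1)$, on which the following hold uniformly:

- $\|H\|\le3$, the spectral distribution tends to $\mathrm{sc}$, and the limit in Assumption 4 holds;
- all degrees are $(1+o(1))d$;
- any two nodes have $o(d)$ common neighbours.

The last two properties follow from Chernoff bounds. **From now on $A$ is conditioned on $\mathcal G$.** This does not affect the conclusions, because $y$ is independent of $A$, $\operatorname{Ent}(y)\le n$, and $\|H\|_F^2/n$ is uniformly integrable. Each graph in $\mathcal G$ has probability $e^{-(1+o(1))N}$, so $\operatorname{Ent}(A)\sim N$. Note also that $H\approx A/\sqrt d$.

### B.2 The Predictable Edges

A *hint* is any random variable $R$, jointly distributed with $(A,Y^0)$, such that $I(A;R\mid Y^0)=o(N)$. Define

$$\theta_n(a)=\sup\Big\{\tfrac1n\mathbb E\|\mathbb E[H\mid Y^0,R]\|_F^2:\ I(A;R\mid Y^0)\le aN\Big\}.$$

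It suffices to prove the theorem along subsequences on which $\theta_n(a)$ converges for every rational $a>0$. Put $\theta=\lim_{a\downarrow0}\lim_n\theta_n(a)$.

No hint exceeds $\theta$ in the limit, and a diagonal argument gives a hint $R$ that attains it. Let $\mathcal F=\sigma(Y^0,R)$ and $M=\mathbb E[H\mid\mathcal F]$, so that $\|M\|\le3$. By Pythagoras' theorem, whenever $(R,R')$ is also a hint,

$$\mathbb E[H\mid\mathcal F,R']\approx M.\tag{5}$$

Suppose that $\mathcal C$ is a set of matrix positions determined by $(\mathcal F,R')$, with $\mathbb E|\mathcal C|=o(N)$. Revealing $A$ on $\mathcal C$ adds $o(N)$ nats. Hence (5) gives

$$(H-M)_{\mathcal C}\approx0,\tag{6}$$

where the subscript means that entries outside $\mathcal C$ are set to zero.

Take $\mathcal C_0=\{(i,j):i\ne j,\ \mathbb E[A_{ij}\mid\mathcal F]\ge\Lambda^{-1/2}\}$, which has at most $2nd\sqrt\Lambda=o(N)$ elements. Let $U=A_{\mathcal C_0}$, a subgraph of $A$. Outside $\mathcal C_0$, the squared entries of $\mathbb E[A\mid\mathcal F]/\sqrt d$ sum to at most $2n\Lambda^{-1/2}+n/d$. Together with (6), this gives

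$$M\approx U/\sqrt d.\tag{7}$$

We include $U$ in $R$, which preserves (5)–(7). By (7), $U$ has $(\theta+o(1))nd/2$ edges on average, so $\theta\le1$. Subadditivity and concavity of entropy, applied to the entries of $A-U$, give

$$\operatorname{Ent}(A\mid U)\le(1-\theta)N+o(N).\tag{8}$$

**Lemma 5.** *If $(R,R')$ is a hint, then $\mathbb E[H^2\mid\mathcal F,R']\approx I_n+(M^2)_{\rm off}$.*

*Proof.* The hint $(R,R')$ also attains $\theta$, and squaring is Lipschitz in Frobenius norm on matrices of spectral norm at most $3$. By (5), we may therefore omit $R'$.

The diagonal entries of $H^2$ are $1+o(1)$. Also $\mathbb E[H^2\mid\mathcal F]=M^2+\mathbb E[(H-M)^2\mid\mathcal F]$. We must thus show that

$$F:=\mathbb E[(H-M)^2\mid\mathcal F]_{\rm off}\approx0.$$

Put $D=(A-U)/\sqrt d$, so that $D\approx H-M$. Since $F$ is $\mathcal F$-measurable and $\|F\|\le C$,

$$\mathbb E\|F\|_F^2=\mathbb E\langle H-M,F(H-M)\rangle=\mathbb E\langle D,FD\rangle+o(n).$$

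Let $s\to0$ slowly, with $s\ge\Lambda^{-1/4}$. Form $D_s$ by keeping each entry of $D$ independently with probability $s$ and dividing by $s$. Its entropy is at most $Csnd\log(e/(s\rho))=o(N)$, so $(R,D_s)$ is a hint.

The matrix $FD_s$ estimates $FD$ accurately on the edges of $A$:

$$\mathbb E\sum_{i,v}A_{iv}\big(F(D_s-D)\big)_{iv}^2\le\frac1{sd}\,\mathbb E\sum_{i\ne j}F_{ij}^2(A^2)_{ij}=o(n).\tag{9}$$

Here we used $\|F\|_F^2\le Cn$ and chose $s$ so slowly that $\max_{i\ne j}(A^2)_{ij}=o(sd)$.

Let $\mathcal C=\{(i,v):|(FD_s)_{iv}|\ge s/\sqrt d\}$. As $\mathbb E\|FD_s\|_F^2\le Cn/s$, we have $\mathbb E|\mathcal C|\le Cnd/s^3=o(N)$. Thus $D_{\mathcal C}\approx0$ by (6). Now write

$$\langle D,FD\rangle=\langle D_{\mathcal C},FD\rangle+\langle D_{\mathcal C^c},FD_s\rangle+\langle D_{\mathcal C^c},F(D-D_s)\rangle.$$

The first term has mean $o(n)$ by Cauchy–Schwarz. The second is at most $2sn$ in absolute value. The third has mean $o(n)$ by (9). ∎

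### B.3 A Determinant Inequality

The next lemma uses nothing about how $U$ sits inside $A$ except its size.

**Lemma 6.** *For fixed $\epsilon>0$, the matrix $\bar\Sigma=\mathbb E[\Sigma_\epsilon\mid\mathcal F]$ satisfies*

$$\mathbb E\log\det\bar\Sigma-\mathbb E\log\det\Sigma_\epsilon\ge(1-\theta)\,\iota(\epsilon)\,n-o(n).$$

*Proof.* Give the nodes independent uniform times $t_i\in[0,1]$, independent of everything else, and let $T_i=\{j:t_j<t_i\}$. The Cholesky factorisation in this order gives $\det\bar\Sigma=\prod_i\sigma_i$, where

$$\sigma_i=\bar\Sigma_{ii}-\max_{w\in\mathbb R^{T_i}}\big(2(\bar\Sigma w)_i-w^\top\bar\Sigma w\big)\ge\epsilon^2.$$

The maximiser has norm at most $C$. Let $m_i$ and $F_i$ be the $i$th columns of $M$ and $F$. For every fixed $w\in\mathbb R^{T_i}$,

$$(\bar\Sigma w)_i=\mathbb E[m_i^\top Hw\mid\mathcal F]+F_i^\top w.$$

Furthermore, for every vector $v$,

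$$\max_{w\in\mathbb R^T}\big(2v^\top Hw-\|Hw\|^2-\epsilon^2\|w\|^2\big)=v^\top P(T)v.\tag{10}$$

Moving the maximum inside the conditional expectation yields

$$\sigma_i\ge1+\epsilon^2-\mathbb E[m_i^\top P(T_i)m_i\mid\mathcal F,(t_j)_j]-C\|F_i\|-o(1).$$

Let $S_i\subset\partial i$ be the neighbourhood of $i$ in $U$. By (7) and $\|P(T_i)\|\le1$, replacing $m_i$ by $v_i=\mathbf 1_{S_i}/\sqrt d$ causes errors whose sum has mean $o(n)$.

The $i$th coordinate of $v_i$ vanishes. Dropping the term $(Hw)_i^2$ in (10) therefore shows that $v_i^\top P(T_i)v_i\le v_i^\top P_i'v_i$, where $P_i'$ is defined like $P(T_i)$ from the graph with node $i$ deleted.

Before conditioning on $\mathcal G$, the matrix $P_i'$ is independent of $\partial i$. Apply (3) to its diagonal and (1) to its off-diagonal part. This gives

$$\mathbb E\max_{S\subset\partial i}\frac1d\Big|\mathbf 1_S^\top P_i'\mathbf 1_S-\phi(t_i)|S|\Big|\le o(1)+C\sqrt\rho=o(1).$$

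The variable is nonnegative, so the bound survives the conditioning.

With $\vartheta_i=\min(1,|S_i|/d)$, we have shown that

$$\sigma_i\ge1+\epsilon^2-\vartheta_i\phi(t_i)-r_i,\qquad r_i\ge0,\qquad\sum_i\mathbb Er_i=o(n).$$

The logarithm is concave, and it is Lipschitz on $[\epsilon^2,\infty)$. Hence

$$\log\sigma_i\ge(1-\vartheta_i)\log(1+\epsilon^2)+\vartheta_i\log(1+\epsilon^2-\phi(t_i))-r_i/\epsilon^2.$$

Now $t_i$ is independent of $\vartheta_i$, and $\sum_i\mathbb E\vartheta_i=\theta n+o(n)$. By (4),

$$\mathbb E\log\det\bar\Sigma\ge n\log(1+\epsilon^2)-\theta\iota(\epsilon)n-o(n).$$

Finally, $\mathbb E\log\det\Sigma_\epsilon=n\log(1+\epsilon^2)-\iota(\epsilon)n+o(n)$. ∎

### B.4 The Entropy Inequality

**Lemma 7.** $\operatorname{Ent}(A\mid Y^0)\le(1-\theta)(1-\kappa\iota(\delta))N+o(N)$.

*Proof.* Since $U$ was chosen using $Y^0$, the columns of $Y^0$ need not be Gaussian given $(A,U)$. We first replace them by columns that are.

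The graph $A$ has at most $2^{nd}$ subgraphs, so $I(U;Y^0\mid A)\le nd$. Apply the transport inequality conditionally on $(A,U)$. It provides a matrix $Y^*$ whose columns are independent $\mathcal N(0,\Sigma_\delta)$ vectors given $(A,U)$, with

$$\mathbb E\|Y^*-Y^0\|_F^2\le Cnd=o(N).$$

Fix $\epsilon>\delta$. Obtain $\tilde Y$ from $Y^*$ by adding independent Gaussian noise of variance $\epsilon^2-\delta^2$ to each entry. The capacity bound for the Gaussian channel gives

$$I(A;\tilde Y\mid Y^0,R)\le\frac{\mathbb E\|Y^*-Y^0\|_F^2}{2(\epsilon^2-\delta^2)}=o(N).$$

Thus $(R,\tilde Y)$ is a hint, and

$$\operatorname{Ent}(A\mid Y^0)\le\operatorname{Ent}(A\mid U,\tilde Y)+o(N)=\operatorname{Ent}(A\mid U)-I(A;\tilde Y\mid U)+o(N).\tag{11}$$

By (7), $M\approx M_U:=\mathbb E[M\mid U]$. Lemma 5 therefore gives

$$\mathbb E[\Sigma_\epsilon\mid\mathcal F,\tilde Y]\approx(1+\epsilon^2)I_n+(M_U^2)_{\rm off}.$$

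The right side is a function of $U$. By Jensen's inequality, the same approximation holds uniformly over all smaller $\sigma$-fields containing $\sigma(U)$. These include $\mathcal F$ and $\mathcal F_k=\sigma(U,\tilde Y_1,\dots,\tilde Y_k)$, where $\tilde Y_k$ is the $k$th column. Hence $\mathbb E[\Sigma_\epsilon\mid\mathcal F_k]\approx\bar\Sigma$ uniformly in $k$.

Given $\mathcal F_{k-1}$, the column $\tilde Y_k$ is a mixture of the laws $\mathcal N(0,\Sigma_\epsilon)$. Apply Lemma 4, and use that $\log\det$ is $C\sqrt n$-Lipschitz on matrices $\succeq\epsilon^2I_n$. Uniformly in $k$,

$$h(\tilde Y_k\mid\mathcal F_{k-1})\ge\tfrac12\mathbb E\log\det(2\pi e\bar\Sigma)-o(n).$$

Subtract $h(\tilde Y_k\mid A,\mathcal F_{k-1})=\frac12\mathbb E\log\det(2\pi e\Sigma_\epsilon)$, sum over $k$, and apply Lemma 6. We obtain

$$I(A;\tilde Y\mid U)\ge(1-\theta)\kappa\iota(\epsilon)N-o(N).$$

Insert this and (8) into (11), and let $\epsilon\downarrow\delta$. ∎

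### B.5 Below the Threshold

The Gaussian law maximises entropy at a given second moment, so

$$I(A;Y^0)\le\frac{p-1}2\Big(n\log\frac{\mathbb E\operatorname{Tr}\Sigma_\delta}n-\mathbb E\log\det\Sigma_\delta\Big)=\kappa\iota(\delta)N+o(N).$$

Thus $\operatorname{Ent}(A\mid Y^0)\ge(1-\kappa\iota(\delta))N-o(N)$. Since $\kappa\iota(\delta)<1$, Lemma 7 forces $\theta=0$. In other words,

$$\mathbb E[H\mid Y^0,R']\approx0\quad\text{for every hint }R'.\tag{12}$$

The same entropy bound gives $I(A;y,Y_1\mid Y^0)=O(n)$. Hence $Y_1$ is a hint, and $\mathbb E[H\mid Y]\approx0$.

We turn to the labels. Let $x=\gamma y+Ze_1$ be the first column of $X$, and let $V_t=Y_1+z/\sqrt t$ with $z$ fresh standard Gaussian noise. Fix $t_0>0$ and $a\in(0,1)$. Put $k=\lfloor(1-a)n\rfloor$ and

$$\hat y_i=\mathbb E[y_i\mid V_t,Y^0,y_1,\dots,y_k]\quad(i>k),\qquad f(t)=\sum_{i>k}\mathbb E\hat y_i^2.$$

The function $f$ is nondecreasing and at most $n$. By (2), some $t\in[t_0,t_0+1]$ satisfies $\mathbb E\|\nabla\hat y\|_F^2\le t^2n$, where the gradient is taken in $V_t$.

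Let $\varphi$ be the standard Gaussian density. For smooth $g$,

$$\mathbb E[y_ig(x_i)]=\mathbb E[\omega(x_i)g'(x_i)],\qquad\omega(u)=\frac{\int_{-\gamma}^{\gamma}\varphi(u-b)\,db}{\varphi(u-\gamma)+\varphi(u+\gamma)}\le2\gamma e^{\gamma^2/2}.$$

Apply this to $\hat y_i$ as a function of $x_i$, for each $i>k$:

$$f(t)=\sum_{i>k}\mathbb E[y_i\hat y_i]=\mathbb E\sum_{i>k}\sum_j\omega(x_i)\,\frac{\partial\hat y_i}{\partial (V_t)_j}\,H_{ji}.$$

The coefficients of $H$ here are functions of $Y^0$ and $R'=(y,x,V_t)$. Moreover, $R'$ is a hint, since $I(A;R'\mid Y^0)\le\frac t2\mathbb E\|Y_1\|^2=O(n)$. We may thus replace $H$ by $\mathbb E[H\mid Y^0,R']$. By (12) and Cauchy–Schwarz, $f(t_0)\le f(t)=o(n)$.

The labels are independent and the nodes are exchangeable. So $I(y_i;V_{t_0}\mid Y^0,y_1,\dots,y_{i-1})$ is nondecreasing in $i$. At $i=k+1$ it is at most $f(t_0)/(n-k)=o(1)$, because relative entropy is bounded by $\chi^2$-divergence. The chain rule gives $I(y;V_{t_0}\mid Y^0)\le an+o(n)$.

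It remains to remove the added noise:

$$I(y;Y)\le I(y;V_{t_0}\mid Y^0)+I(z;V_{t_0}\mid y,A)\le an+o(n)+\tfrac12\mathbb E\log\det\big(I_n+t_0^{-1}\Sigma_\delta^{-1}\big).$$

By the definition of $\mathcal G$, the last term divided by $n$ tends to $\frac12\int\log\big(1+\frac1{t_0(\lambda^2+\delta^2)}\big)\,\mathrm{sc}(d\lambda)$. Letting $a\to0$ and $t_0\to\infty$ proves part (a). ∎

### B.6 Above the Threshold

The following lemma is the step that fails for directed graphs.

**Lemma 8.** *With probability $1-o(1)$, the following holds uniformly over the normalised operators $B$ of graphs in $\mathcal G$. If $\|B^2-H^2\|_F^2=o(n)$, then $\|B-H\|_F^2=o(n)$.*

*Proof.* We may compute probabilities before conditioning on $\mathcal G$. Fix $\alpha\in(0,1)$.

*Step 1: a bound on $\|H\mathbf 1_S\|$.* There are at most $e^{3d\Lambda}$ sets $S$ with $|S|\le2d$. For such a set, put $\xi_j=\sum_{v\in S\setminus\{j\}}(A_{jv}-\rho)$. Each edge variable enters at most two of the $\xi_j$. Let $z_0=\sqrt d/\Lambda$. We split $\sum_j\xi_j^2$ into three ranges.

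The variables $(\xi_j/z_0)^2\mathbf 1\{|\xi_j|\le z_0\}$ lie in $[0,1]$, and their means sum to at most $|S|\Lambda^2$. Their sum exceeds $(|S|+\alpha d)\Lambda^2$ with probability at most $e^{-c\alpha^2d\Lambda^2}$. With probability $1-o(1)$, all $S$ therefore satisfy

$$\sum_{|\xi_j|\le z_0}\xi_j^2\le d|S|+\alpha d^2.$$

For the middle range, Bennett's inequality gives $\mathbb P(|\xi_j|\ge z)\le2e^{-J(z)}$, where

$$J(z)=(z+2\rho d)\log\big(1+z/(2\rho d)\big)-z.$$

Assumption 3 gives $J(z_0)\ge z_0^2/(4\rho d+z_0)\gg\Lambda$. Hence $\zeta_j=J(|\xi_j|)\mathbf 1\{|\xi_j|>z_0\}$ satisfies

$$\mathbb Ee^{\zeta_j/2}\le1+4e^{-J(z_0)/2}\le1+\rho.$$

Finner's inequality yields $\mathbb E\exp(\frac14\sum_j\zeta_j)\le e^{d/2}$. So with probability $1-o(1)$, $\sum_j\zeta_j\le16d\Lambda$ for all $S$. Since $J(z)/z^2$ decreases and $J(\alpha d)\sim\alpha d\Lambda$,

$$\sum_{z_0<|\xi_j|\le\alpha d}\xi_j^2\le\frac{2\alpha d}{\Lambda}\sum_j\zeta_j\le32\alpha d^2.$$

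Finally, $\|H\|\le3$ leaves at most $C/\alpha^2$ indices with $|\xi_j|>\alpha d$, and these $\xi_j$ are positive. The corresponding neighbourhoods overlap pairwise in $o(d)$ nodes, so these $\xi_j$ sum to at most $|S|+o(d)$.

Let $\alpha\to0$ slowly. For all $S$ of size $(1+o(1))d$, the three ranges give

$$\frac1d\|H\mathbf 1_S\|^2\le1+\frac1d\max_j|S\cap\partial j|+o(1).\tag{13}$$

*Step 2: matching neighbourhoods.* Let $A'$ be the adjacency matrix underlying $B$, with neighbourhoods $S_v$. Column $v$ of $B$ is within $o(1)$ of $\mathbf 1_{S_v}/\sqrt d$. Thus

$$\frac1d\sum_v\|H\mathbf 1_{S_v}\|^2=\operatorname{Tr}(H^2B^2)+o(n)=\operatorname{Tr}H^4+o(n)=2n+o(n).$$

By (13), all but $o(n)$ nodes $v$ have a partner $\pi v$ with $|S_v\,\triangle\,\partial(\pi v)|=o(d)$. This map is injective, because distinct sets $S_v$ overlap in $o(d)$ nodes. Extend it to a permutation. Then $A'_{uv}=A_{u,\pi v}$ outside $o(nd)$ positions. Since $A'$ is symmetric,

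$$\sum_{u,w}A_{uw}A_{\pi u,\pi^{-1}w}\ge(1-o(1))nd.\tag{14}$$

*Step 3: the permutation is almost trivial.* For fixed $\pi$, consider the terms of (14) that involve two different off-diagonal edge variables. Their sum has mean at most $\rho nd$, and each variable enters at most four terms. The sum exceeds $\alpha nd$ with probability at most $e^{-c\alpha nd}$. As $d\gg\log n$, it is $o(nd)$ for all $n!$ permutations with probability $1-o(1)$.

At most $3n$ terms involve a diagonal entry or have $w=\pi u$. In all remaining terms, $\pi$ fixes both $u$ and $w$. So (14) forces $\pi$ to fix $n-o(n)$ nodes, and $A'$ differs from $A$ in $o(nd)$ positions. ∎

*Recovering the graph.* Choose $\kappa'<\kappa$ with $\kappa'\iota(\delta)>1$, and let $Y'$ consist of the first $\lfloor\kappa'd\Lambda\rfloor$ columns of $Y^0$. Lemma 7, applied to $Y'$, gives $\operatorname{Ent}(A\mid Y')\le a_nN$ for some positive $a_n\to0$.

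List the graphs whose posterior probability given $Y'$ is at least $e^{-\sqrt{a_n}N}$. The list has $e^{o(N)}$ members. By Markov's inequality, it contains $A$ with probability $1-o(1)$. Let $B$ be the operator of the member with the largest likelihood on the remaining $\Theta(d\Lambda)$ columns of $Y^0$. If the list is empty, take any graph in $\mathcal G$.

The Hellinger affinity of $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ is

$$\det(I_n-K^2)^{1/4}\le e^{-\|K\|_F^2/4},\qquad K=(\Sigma+\Sigma')^{-1/2}(\Sigma-\Sigma')(\Sigma+\Sigma')^{-1/2}.$$

A given candidate $B'$ therefore has likelihood at least that of $H$ with probability at most $\exp(-cd\Lambda\|B'^2-H^2\|_F^2)$. A union bound over the list gives $B^2\approx H^2$. Lemma 8 then gives $B\approx H$, and the posterior mean is at least as accurate.

*Recovering the features.* Let $\delta=0$. To estimate column $x_k$ of $X$, construct $B$ as above without using columns $1$ and $k$. Then $(B,H)$ is independent of $x_k$. For $r>0$, put $\hat x_k=B(B^2+r^2I_n)^{-1}Hx_k$. The error is $\hat x_k-x_k=Kx_k$, where now

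$$K=B(B^2+r^2I_n)^{-1}(H-B)-r^2(B^2+r^2I_n)^{-1}.$$

The spectral distribution of $B$ tends to $\mathrm{sc}$, so $\mathbb E\|K\|_F^2\le Crn+o(n)$. The coordinates of $x_k$ are independent and centred, with variance at most $1+\gamma^2$. Letting $r\to0$ slowly gives $\mathbb E\|\hat x_k-x_k\|^2=o(n)$, uniformly in $k$.

Summing over $k$ proves the bound for $X$. The coordinates of $x_1$ have bounded density, so $\operatorname{sign}(\hat x_1)$ and the Bayes classifier $\operatorname{sign}(x_1)$ disagree on $o(n)$ nodes in expectation. This proves part (b). ∎

## C PROOF OF COROLLARY 2

For fixed $q$, the matrix $H/\sqrt{1-\rho}$ is a Wigner matrix with bounded entries, up to a diagonal perturbation of norm $O(n^{-1/2})$. Its expected spectral distribution is within $O(n^{-1/4})$ of $\mathrm{sc}$ in Kolmogorov distance (Bai, 1993). With probability $1-o(1)$, $H$ has no eigenvalue in $[-n^{-2},n^{-2}]$ (Vershynin, 2014, Theorem 1.2).

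Eigenvalues with $n^{-2}\le|\lambda|\le a$ therefore contribute $O(a\log(1/a)+n^{-1/4}\log n)$ in mean to $\frac1n\sum_\lambda|\log\lambda^2|$. Letting $a\to0$ shows that

$$\tfrac1n\log\det H^2\to\log(1-\rho)-1\quad\text{in probability.}\tag{15}$$

Suppose that (a) or (b) fails along a sequence $q_k\to0$. For each $k$ it then fails for infinitely many $n$. Choose such an $n_k$ so large that:

- $n_k>n_{k-1}$ and $n_kq_k^2\ge(\log n_k)^5$;
- $p/(n_kc^*)$ is within $\varepsilon/2$ of $c/c^*$;
- the error in (15) exceeds $1/k$ with probability at most $1/k$.

This sequence of models satisfies Assumptions 1–4 with $\delta=0$ and $p^*=n_kc^*$. It contradicts Theorem 1. ∎

## D PROOF OF THEOREM 3

Let $\Pi$ be an independent uniform permutation matrix. Since $HX=(H\Pi^\top)(\Pi X)$, the observation $Y$ is a function of $A\Pi^\top$, $\Pi y$ and the independent noise $(\Pi Z,Z')$. Hence

$$I(y;Y)\le I(y;\Pi y)+I(y;A\Pi^\top\mid\Pi y).$$

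The law of $\Pi y$ given $y$ depends only on the class sizes, so the first term is at most $\log(n+1)$.

Let $Q$ be the law of a matrix with $n^2$ independent Bernoulli$(\rho)$ entries. Let $P$ be the law of $A\Pi^\top$ given $(y,\Pi y)$. The second term is at most $\mathbb E\,\mathrm{KL}(P\|Q)\le\mathbb E\log(1+\chi^2(P\|Q))$.

Given $\Pi$, the density of $A\Pi^\top$ with respect to $Q$ is $\rho^{-n}$ times the indicator that the matrix equals $1$ on the support of $\Pi^\top$. Taking two conditionally independent copies of $\Pi$ gives

$$1+\chi^2(P\|Q)=\mathbb E\,\rho^{-\operatorname{fix}(\tau)},$$

where $\tau$ is uniform among the permutations preserving both classes and $\operatorname{fix}$ counts fixed points. A uniform permutation of $m$ points satisfies

$$\mathbb E\,t^{\operatorname{fix}}=\sum_{k=0}^m\frac{(t-1)^k}{k!}\le e^{t-1}\qquad(t\ge1).$$

Applying this to each class with $t=1/\rho$ bounds the second term by $2/\rho$. ∎
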